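# Almost Strong Equilibria: Stability Scores in Games with Many Players and Few Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong equilibria rarely exist. Feldman, Meir and Tennenholtz proposed to count the coalitions that can deviate instead of forbidding them. We show that this relaxation, combined with an additive tolerance, restores existence in all games with many players and few actions.

Every $n$-player game with $m$ actions per player and payoffs in $[0,1]$ has an $\epsilon$-correlated equilibrium with the following property. For every $r\le n^{2/3}/\mathrm{poly}(m,\log n,1/\epsilon)$, all but an $\epsilon$ fraction of the coalitions of size $r$ gain at most $\epsilon$ per member in expectation, even if they pool their recommendations and make side payments. No continuity or symmetry is assumed.

The exponent $2/3$ is optimal. For large $n$ and each $r$ between $10(n\ln n)^{2/3}$ and $n/\ln^2 n$, we give a game with a constant number of actions in which, at every distribution over profiles, almost all coalitions of size $r$ gain a constant per member. At its $(c/\log n)$-correlated equilibria, for a small constant $c$, they need no side payments. For approximate Nash equilibria the corresponding threshold is $\sqrt n$.

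## 1 Introduction

Nash's theorem guarantees that every finite game has a profile from which no single player wants to deviate. What can be guaranteed against groups of players?

The classical requirement is Aumann's *strong equilibrium* [2], from which no coalition has a deviation that benefits all of its members. The Prisoner's Dilemma already has no such profile. Allowing a small tolerance does not help, and neither does allowing correlated play.

Feldman, Meir and Tennenholtz [5] suggested a quantitative alternative. The *stability score* of a profile records, for each size $r$, how many coalitions of that size can deviate. They computed scores in resource selection games and in ad auctions, and closed by proposing to combine the count with the strength of the incentive to deviate.

This raises an existence question. Does every game have an approximate equilibrium from which *almost no* coalition gains much, and if so, up to what coalition size?

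There is a natural barrier at $\sqrt n$. When $n$ players randomize independently, a coalition much larger than $\sqrt n$ stands out from the noise and can control events such as the outcome of a majority vote. It is not clear that a mediator can help. Payoffs may depend on the profile in an arbitrary way, and correlated recommendations give the coalition information that it can pool.

We show that a mediator moves the barrier from $n^{1/2}$ to $n^{2/3}$, up to logarithmic factors, and no further.

### 1.1 Related work

**Solution concepts for coalitions.** Moreno and Wooders [12] studied correlated profiles that resist coalitional plans, and we use their model of deviations. Monderer and Tennenholtz [11] obtain stability in several classes of games through mediators that play on behalf of the agents. Our mediator only recommends. Liu, Farina and Ozdaglar [10] minimize the largest average gain over a family of coalitions, and study the complexity of doing so. We use the same per-member measure, and bound it for most coalitions in every game with few actions. In hedonic games, Fioravanti et al. [6] bound the fraction of blocking coalitions for two classes of preferences.

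**Influence in large games.** Al-Najjar and Smorodinsky [1] showed that under independent noise few players are pivotal. Kalai [9] proved robustness properties for continuous semi-anonymous games. The closest work is by Gradwohl and Reingold [7]. They quantify the resilience of continuous games and of anonymous games to faults and coalitions, and show that general large games retain some resilience to faults. Our positive result for Nash equilibria (Proposition 2) is an influence argument in this tradition, and we include it as a baseline. Our main theorem covers coalitions that are large enough to be pivotal.

**Techniques.** The combination of the minimax theorem with stationary distributions comes from Hart and Schmeidler [8]. Our mediator imitates the deviators, much as a jammer imitates the sender in an arbitrarily varying channel [4]. Lemma 6 is in the spirit of the Bayesian proof of the spread lemma [13].

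### 1.2 Our contribution

Section 2 defines stability scores with a tolerance $\epsilon$, with and without side payments. Section 3 explains why approximate equilibria and a bound on the number of actions are needed, and locates the threshold for Nash equilibria.

The main result, Theorem 4, is in Section 4. Section 5 proves that its exponent is optimal. Table 1 summarizes the bounds.

| | Achievable in every game | Impossible in some game |
|---|---|---|
| $\epsilon$-Nash equilibrium | $r\le c\sqrt n$ | $r\ge 12\sqrt n$ |
| $\epsilon$-correlated equilibrium | $r\le n^{2/3}/\mathrm{polylog}\,n$ | $10(n\ln n)^{2/3}\le r\le n/\ln^2n$ |

*Table 1: Sizes $r$ for which all but an $\epsilon$ fraction of the coalitions can be held to a gain of $\epsilon$ per member. Here $\epsilon\le1/11$ and $m\ge240$ are fixed, $c=c(\epsilon,m)>0$, and $n$ is large.*

The exponent has a short explanation. A random coalition of density $p=r/n$, hidden among randomizing players, can expose about $p^2n$ of its members to an observer of the outcome. Two independent coalitions therefore collide at about $p^3n$ exposed members. If $p^3n\ll1$, the outcome does not reveal which of them moved last, and the mediator can hide the real coalition among simulated ones. If $p^3n\gg1$, the real coalition can prove that it moved last.

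Proofs of the supporting statements are in the appendix.

## 2 Preliminaries

**Games and equilibria.** A game $G$ has players $N=\{1,\dots,n\}$, action sets $A_i$ of size at most $m$, and utilities $u_i:\prod_jA_j\to[0,1]$. We assume $n\ge3$ and $m\ge2$. A mediator draws a profile $X$ from a distribution $\mu$ and recommends $X_i$ to player $i$.

A *plan* for a coalition $S$ is a possibly randomized map $\phi:A_S\to A_S$. The members agree on it in advance and apply it to their pooled recommendations. The gain of $i\in S$ is
$$g_i(\mu,\phi)=\mathbb E\,[\,u_i(\phi(X_S),X_{-S})-u_i(X)\,].$$
The distribution $\mu$ is an *$\epsilon$-correlated equilibrium* ($\epsilon$-CE) [3] if no plan of a single player gains her more than $\epsilon$. An *$\epsilon$-Nash equilibrium* ($\epsilon$-NE) is an $\epsilon$-CE that is a product distribution.

**Stability scores.** We count the coalitions $S$ of size $r$ in two ways.

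- $\mathcal{SD}^\epsilon_r(G,\mu)$ is the number that have a plan with $g_i>\epsilon$ for every $i\in S$. This is the strict score of [5], with a tolerance.
- $\mathcal{TD}^\epsilon_r(G,\mu)$ is the number that have a plan with $\sum_{i\in S}g_i>\epsilon r$. This is the score when utility is transferable.

Clearly $\mathcal{SD}^\epsilon_r\le\mathcal{TD}^\epsilon_r$. We bound both through
$$\Gamma(\mu,S)=\max_{B\subseteq S}\ \max_{\phi}\ \sum_{i\in B}g_i(\mu,\phi),$$
where $\phi$ ranges over the plans for $S$. The maximum is attained by a deterministic plan, and $\Gamma$ is nonnegative and nondecreasing in $S$. Let $\Gamma_r(\mu)$ be its average over the coalitions of size $r$. By Markov's inequality,
$$\Gamma_r(\mu)\le\epsilon^2r\quad\Longrightarrow\quad \mathcal{TD}^\epsilon_r(G,\mu)\le\epsilon\binom nr. \tag{1}$$

**Perturbations.** We write $d$ for total variation distance, $\mathrm{KL}$ for relative entropy, $\mathrm{Ent}$ for entropy (both in nats), and $\mathcal L(X)$ for the law of $X$. Constants in $O(\cdot)$ are absolute. A *$p$-random set* contains each index independently with probability $p$.

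A product distribution $\pi$ on at most $n$ finite sets is *$\eta$-mixed* if every $\pi_j$ gives each point probability at least $\eta$. We use Pinsker's inequality $d\le\sqrt{\mathrm{KL}/2}$ and the bound $\mathrm{KL}(P\|\pi)\le\ln\mathbb E_\pi(dP/d\pi)^2$. The latter gives, for any distribution $\lambda$,
$$\mathrm{KL}\big((1-q)\pi_j+q\lambda\,\big\|\,\pi_j\big)\le q^2/\eta. \tag{2}$$
For a fixed set $I$, the chain rule and convexity give
$$\mathbb E\,\mathrm{KL}\big(\mathcal L(X_I\mid X_{-I})\,\|\,\pi_I\big)\le\sum_{j\in I}\mathbb E\,\mathrm{KL}\big(\mathcal L(X_j\mid X_{-j})\,\|\,\pi_j\big). \tag{3}$$

A random profile $X$ is a *perturbation of $\pi$ on the random set $S$* if there is a hidden variable $\omega$ that determines $S$ such that, given $\omega$, the coordinates of $X$ are independent and $X_j\sim\pi_j$ for all $j\notin S$.

**Lemma 1.** *Let $X$ be a perturbation of an $\eta$-mixed $\pi$ on $S$, with density $\nu$ relative to $\pi$. Let $c_j$ be the number of sets containing $j$ among $t$ independent copies of $S$. Then*
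$$\mathbb E_\pi\nu^t\le\mathbb E\,\eta^{-\sum_j(c_j-1)^+}.$$
*In particular, if $\Pr(T\subseteq S)\le p^{|T|}$ for all $T$, then $\mathrm{KL}(\mathcal L(X)\|\pi)\le p^2n/\eta$.*

## 3 Nash Equilibria

### 3.1 Why the relaxations are needed: two examples

Exact equilibria can have the worst possible score. Let each player either abstain or contribute. She receives $1/4$ for abstaining, and a further $3/4$ if some other player contributes. In the unique exact CE everyone abstains. Every coalition of two or more players then gains $1/2$ for each member by contributing.

The number of actions must also be limited. Let each player either abstain or name another player. She receives $1/4$ for abstaining, and a further $3/4$ if she is named. In an $\epsilon$-CE each player names someone with probability at most $4\epsilon$. So all but $16\epsilon n$ players are named with probability at most $1/4$. Any two of these players each gain at least $5/16$ by naming one another.

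### 3.2 Bounding stability scores under independent play

**Proposition 2.** *For every $\epsilon\in(0,1)$, every game has an $\epsilon$-NE $\pi$ with $\mathcal{TD}^\epsilon_r(G,\pi)\le\epsilon\binom nr$ for all $r\le\epsilon^3\sqrt n/(2m^{3/2})$.*

Beyond this scale, stability can fail for every coalition at once.

**Proposition 3.** *For every $n$ there is a game with two actions per player in which every $\frac1{11}$-NE $\pi$ has $\mathcal{SD}^{1/4}_r(G,\pi)=\binom nr$ for all $12\sqrt n\le r\le n$.*

## 4 Stability Scores of Correlated Equilibria

**Theorem 4.** *There is an absolute constant $C$ with the following property. For every $\epsilon\in(0,\frac12]$, every $n$-player game with at most $m$ actions per player and payoffs in $[0,1]$ has an $\epsilon$-CE $\mu$ such that*
$$\mathcal{SD}^\epsilon_r(G,\mu)\le\mathcal{TD}^\epsilon_r(G,\mu)\le\epsilon\binom nr\qquad\text{for all }\ r\le n^{2/3}\Big(\frac{\epsilon}{m\ln n}\Big)^{C}.$$

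One equilibrium serves all these sizes. Since the dependence on $\epsilon$ is polynomial, all the errors can be made polynomially small.

**Corollary 5.** *Fix $m$ and $\alpha<2/3$. There is $c>0$ such that, for large $n$ and $\epsilon=n^{-c}$, every game has an $\epsilon$-CE with $\mathcal{TD}^\epsilon_r\le\epsilon\binom nr$ for all $r\le n^\alpha$.*

### 4.1 Layers: model and notations

In Sections 4.1–4.3, $\pi$ is $\eta$-mixed and $Z\sim\pi$. Let $\ell=\lceil\ln n\rceil$. Fix an integer $M\ge1$ and a number $\rho$ with $1/n\le\rho\le\eta/(4\ell)$. Define
$$H=1+\ln M+\frac{\ell\rho^2n}{\eta},\qquad \delta=\Big(\frac{\rho H}{\eta^2}\Big)^{1/4},$$
and assume $\delta\le1$. Up to logarithms and powers of $\eta$, the quantity $\delta^4$ is $\rho+\rho^3n$.

A *layer* is a random partial profile $Y$, in which some coordinates are blank. It may carry a random *label* $\Lambda$ with at most $M$ values. It has *density* $p$ if it can be realized jointly with a $p$-random set, its *cover*, outside of which it is blank. The actions and the label may depend on the whole cover. Layers are always independent of $Z$.

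We write $Y\triangleright Y'$ for $Y$ placed on top of $Y'$. Its $j$th coordinate is $Y_j$ if that is not blank, and $Y'_j$ otherwise. This operation is associative.

The profile $Y\triangleright Z$ is a perturbation of $\pi$ on the cover of $Y$. A cover can be enlarged by an independent random set. Hence a stack of at most $L$ independent layers of density $\rho/L$ is a layer of density $\rho$.

### 4.2 What a deviation reveals

The first lemma limits how many members of a random coalition an observer can identify.

**Lemma 6.** *Let $X$ be a perturbation of an $\eta$-mixed distribution on a $p$-random set $S$, where $0<p\le\eta/\ell$. Let $\Lambda$ be any finite-valued random variable. Let $q_j=\Pr(j\in S\mid\mathcal G_j)$, where each $\mathcal G_j$ is a function of $(X,\Lambda)$. Then both*
$$\sum_j\mathbb E\,(q_j-4p/\eta)^+\qquad\text{and}\qquad\sum_j\mathbb E\,q_j^2$$
*are $O(1+\mathrm{Ent}(\Lambda)+\ell p^2n/\eta)$.*

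It has two consequences. First, a small random set of players sees only fresh noise. Second, the rest of the outcome says almost nothing about whether a typical player belongs to the coalition.

**Lemma 7.** *Let $X$ be a perturbation of $\pi$ on a $p$-random set $S$, where $0<p\le\rho$.*

*(a) If $I$ is an independent $\theta$-random set, then*
$$\mathbb E_I\,d\big(\mathcal L(X),\ \pi_I\otimes\mathcal L(X_{-I})\big)=O\big(\sqrt{\theta H/\eta}\big).$$

*(b) If the coordinates are indexed by $N$, then*
$$\frac1n\sum_id\big(\mathcal L(X_{-i}\mid i\in S),\ \mathcal L(X_{-i})\big)=O(\delta).$$

### 4.3 The order of deviations

A layer of density $\rho\gg n^{-1/2}$ can move the distribution of play to distance almost $1$ from $\pi$. The central step of the proof is that two such layers nevertheless almost commute.

**Lemma 8.** *Let $Y,Y'$ be independent layers of density $\rho$, with labels $\Lambda,\Lambda'$. The laws of $(\Lambda,\Lambda',Y\triangleright Y'\triangleright Z)$ and $(\Lambda,\Lambda',Y'\triangleright Y\triangleright Z)$ are within distance $O(\delta)$.*

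*Proof.* Let $S,S'$ be the covers, $D=S\cap S'$, and $W=Y\triangleright Y'\triangleright Z$. Let $W^\circ$ agree with $Z$ on $D$ and with $W$ elsewhere. Outside $D$ at least one layer is blank, so $W^\circ$ does not depend on the order of the layers. By symmetry, it suffices to compare $(\Lambda,\Lambda',W)$ with $(\Lambda,\Lambda',W^\circ)$.

*Step 1: hiding $D$ in noise.* Toss independent fair coins $\chi_j\in\{0,1\}$, and let
$$F=D\cup\{j\notin S\cup S':\chi_j=1\}.$$
The profiles $W$ and $W^\circ$ agree outside $F$. Given $(\Lambda,\Lambda',F,W_{-F})$, the vector $W^\circ_F=Z_F$ has law $\pi_F$.

Put $f_j=\Pr(j\in D\mid\Lambda,\Lambda',F,W_{-j})$. If $j\in F\setminus D$ then $W_j=Z_j$, and this sample is used nowhere else. So when $j\in F$, the law of $W_j$ given $(\Lambda,\Lambda',F,W_{-j})$ has the form $(1-f_j)\pi_j+f_j\lambda$. Applying (3) given $(\Lambda,\Lambda',F)$, and then (2), yields
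$$\mathrm{KL}\big(\mathcal L(\Lambda,\Lambda',F,W)\,\|\,\mathcal L(\Lambda,\Lambda',F,W^\circ)\big)\le\frac1\eta\sum_j\mathbb Ef_j^2. \tag{4}$$

*Step 2: removing coordinate $j$.* Let $\mathcal G_j=(\Lambda,\Lambda',F\setminus\{j\},W_{-j})$, and define
$$a_j=\Pr(j\in D\mid\mathcal G_j),\qquad c_j=\Pr(j\in S\cup S'\mid\mathcal G_j).$$
The coin $\chi_j$ is independent of $(\mathcal G_j,S,S')$, and $a_j\le c_j$. Hence, when $j\in F$,
$$f_j=\frac{a_j}{a_j+(1-c_j)/2}\le\frac{2a_j}{a_j+1-c_j}\le2c_j.$$
It follows that
$$\mathbb Ef_j^2=\mathbb E[\mathbf 1_{j\in D}f_j]\le2\,\mathbb E[\mathbf 1_{j\in D}\,c_j]. \tag{5}$$

Let $\tilde\pi$ be $\pi$ with a fair coin attached to each coordinate. It is $(\eta/2)$-mixed. The profile $(W_j,\mathbf 1_{j\in F})_j$ is a perturbation of $\tilde\pi$ on the $(2\rho-\rho^2)$-random set $S\cup S'$. Lemma 6 gives
$$\sum_j\mathbb E[\mathbf 1_{j\in S}\,c_j]\le\sum_j\mathbb E[\mathbf 1_{j\in S\cup S'}\,c_j]=\sum_j\mathbb Ec_j^2=O(H). \tag{6}$$

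*Step 3: membership in both covers costs another factor $\rho/\eta$.* Define $V_j=((Y'\triangleright Z)_j,\ \chi_j\mathbf 1_{j\notin S'})$. Then $V$ is a perturbation of $\tilde\pi$ on $S'$. For a fixed set $J$, let
$$b_j(J)=\Pr(j\in S'\mid V,\Lambda',S'\cap J),\qquad e_j(J)=\big(b_j(J)-8\rho/\eta\big)^+.$$
The entropy of $S'\cap J$ is at most $|J|\rho\ln(e/\rho)\le2\ell\rho|J|$. By Lemma 6, $\sum_j\mathbb E\,e_j(J)=O(H+\ell\rho|J|)$. The set $S$ is independent of $(V,\Lambda',S')$ and has expected size at most $\rho n$. Therefore
$$\sum_j\mathbb E\,e_j(S)=O(H). \tag{7}$$

Next, $\mathcal G_j$ is a function of
$$\mathcal H_j=\big(Y,S,\Lambda,\ V,\Lambda',\ S'\cap(S\setminus\{j\})\big).$$
Indeed, $Y$ and $V$ determine $W$. An index in $S$ belongs to $F$ exactly when it belongs to $S'$. An index outside $S$ belongs to $F$ exactly when its coin in $V$ equals $1$.

Since $(Y,S,\Lambda)$ is independent of $(V,\Lambda',S')$, we have $\Pr(j\in S'\mid\mathcal H_j)=b_j(S\setminus\{j\})$. Using $c_j\le1$,
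$$\mathbb E[\mathbf 1_{j\in D}c_j]=\mathbb E\big[\mathbf 1_{j\in S}\,c_j\,b_j(S\setminus\{j\})\big]\le\frac{8\rho}\eta\,\mathbb E[\mathbf 1_{j\in S}c_j]+\mathbb E\big[\mathbf 1_{j\in S}\,e_j(S\setminus\{j\})\big].$$
The event $j\in S$ is independent of $e_j(S\setminus\{j\})$. So the last term equals $\frac{\rho}{1-\rho}\mathbb E[\mathbf 1_{j\notin S}\,e_j(S)]$.

Summing over $j$ and using (5)–(7) gives $\sum_j\mathbb Ef_j^2=O(\rho H/\eta)$. Thus (4) is $O(\delta^4)$, and Pinsker's inequality completes the proof. ∎

Consequently, a layer placed on top of many imitations of itself reveals almost nothing about its label.

**Lemma 9.** *Let $Y$ and $\hat Y$ be layers of density $\rho/L$ with $d(\mathcal L(Y\triangleright Z),\mathcal L(\hat Y\triangleright Z))\le\tau$. Let $\Lambda$ be the label of $Y$. Let $\hat Y^1,\dots,\hat Y^{L-1}$ be independent copies of $\hat Y$, independent of $(Y,\Lambda)$. Then the law of*
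$$\big(\Lambda,\ Y\triangleright\hat Y^{L-1}\triangleright\dots\triangleright\hat Y^1\triangleright Z\big)$$
*is within $O(L\delta)+L\tau+\sqrt{M/L}$ of $\mathcal L(\Lambda)\otimes\xi$, for some distribution $\xi$.*

*Proof.* Take independent copies $(Y^t,\Lambda^t)$ of $(Y,\Lambda)$, and let $X=Y^L\triangleright\dots\triangleright Y^1\triangleright Z$.

By Lemma 8, the block of layers $t,\dots,1$, labelled by $\Lambda^t$, can be moved above the other layers at a cost of $O(\delta)$. This puts layer $t$ on top. So the law of $(\Lambda^t,X)$ is within $O(\delta)$ of the law of $(\Lambda^L,X)$. The same holds when $t$ is chosen uniformly at random.

Given all the layers and $Z$, a uniformly chosen $\Lambda^t$ follows the empirical distribution of the $L$ labels. The expected distance of this distribution from $\mathcal L(\Lambda)$ is at most $\frac12\sum_\lambda\sqrt{\Pr(\Lambda=\lambda)/L}\le\sqrt{M/L}$. Hence $\mathcal L(\Lambda^L,X)$ is within $O(\delta)+\sqrt{M/L}$ of $\mathcal L(\Lambda)\otimes\mathcal L(X)$.

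Now replace $Y^t$ by $\hat Y^t$ for $t=1,\dots,L-1$ in turn. To do so, move the block $L,\dots,t$, labelled by $\Lambda^L$, below the other layers, so that $Y^t$ lies directly on $Z$. Replace $Y^t\triangleright Z$ by $\hat Y^t\triangleright Z$, and move the block back. Each round costs $O(\delta)+\tau$. ∎

### 4.4 Proof of Theorem 4

Let $Q=m\ln n/\epsilon\ge4$ and $R=n^{2/3}Q^{-C_0}$, for a large absolute constant $C_0$. We find an $\epsilon$-CE $\mu$ with
$$\Gamma_r(\mu)\le\epsilon r\quad\text{for all }r\le R. \tag{8}$$
Applying this with $\epsilon^2$ in place of $\epsilon$, and using (1), gives the theorem with $C=2C_0$. If $R<1$, any CE satisfies (8), so assume $R\ge1$.

**Parameters.** Let $\kappa=\lceil\log_2R\rceil+1$, and let $p_k=2^{k-1}/n$ for $1\le k\le\kappa$. Set
$$\gamma=\frac\epsilon{12},\quad\eta=\frac\gamma m,\quad M=(\kappa+1)(m+1),\quad L=\Big\lceil\frac{M(\kappa+1)^2}{\gamma^2}\Big\rceil,\quad\rho=Lp_\kappa.$$
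Each of $\kappa,\ell,1/\eta,M,L$ is at most $Q^{O(1)}$. Since $p_\kappa<2R/n$, both $p_\kappa$ and $p_\kappa^3n$ are at most $8Q^{-C_0}$. Hence $\rho\le\delta^4\le Q^{O(1)-C_0}$. For large $C_0$ the assumptions of Section 4.1 hold, and $\kappa L\delta/\gamma$ is smaller than any prescribed absolute constant.

**A zero-sum game.** The mediator chooses a profile. An adversary chooses one of the following.

- A player $i$ and a deterministic plan for her. The adversary receives her gain.
- A scale $k$ and, for every coalition $S$, a subset $B_S\subseteq S$ and a deterministic plan $\phi_S$. The adversary receives $\frac1{np_k}\mathbb E\sum_{i\in B_S}g_i$, where $S$ is $p_k$-random and uses $\phi_S$.

This game is finite. Suppose that its value is at most $3\gamma$. An optimal strategy $\mu$ of the mediator is then an $\epsilon$-CE. It also satisfies $\mathbb E\,\Gamma(\mu,S)\le3\gamma np_k$ for $p_k$-random $S$, for every $k$.

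Given $r\le R$, choose $k$ with $r\le np_k<2r$. The integer mean $np_k$ is a median of the binomial variable $|S|$, so $|S|\ge r$ with probability at least $1/2$. By monotonicity of $\Gamma$,
$$\Gamma_r(\mu)\le2\cdot3\gamma np_k\le\epsilon r,$$
which is (8).

By the minimax theorem, it remains to hold each mixed strategy of the adversary to $3\gamma$. Fix such a strategy. With probability $\alpha_i$ it chooses player $i$ and a random plan, whose transition matrix on $A_i$ we denote by $P_i^0$. With probability $\beta_k$ it chooses scale $k$, which induces a random triple $(S,B,\phi)$ in which $S$ is $p_k$-random. Choices of probability zero are filled in arbitrarily. Its payoff against $\mu$ is
$$\sum_i\alpha_i\,g_i(\mu,P_i^0)+\sum_k\frac{\beta_k}n\sum_iG_{ik},\qquad G_{ik}=\mathbb E_{ik}\big[\mathbf 1_{i\in B}\,g_i(\mu,\phi)\big]. \tag{9}$$
Here $\mathbb E_{ik}$ refers to scale $k$, conditioned on $i\in S$.

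**The mediator's reply.** For a product distribution $\pi$, define the *imitation layer* $Y$ as follows. Choose $k$ uniformly from $\{0,\dots,\kappa\}$. If $k=0$, the layer is entirely blank. Otherwise draw $(S,B,\phi)$ at scale $k$ and an independent $\hat Z\sim\pi$. Set $Y_S=\phi(\hat Z_S)$ and leave the other coordinates blank. This layer has density $p_\kappa=\rho/L$.

For $k\ge1$, define a transition matrix $P_i^k$ on $A_i$. Run the above experiment at scale $k$, conditioned on $i\in S$ and with $\hat Z_i$ set to $a$. Move from $a$ to $Y_i$ if $i\in B$, and stay at $a$ otherwise. The entries of $P_i^k$ are polynomials in $\pi$. Define weights $w_i$ and transition matrices $P_i$ by
$$w_i=\alpha_i+\frac1n\sum_k\beta_k,\qquad w_iP_i=\alpha_iP_i^0+\frac1n\sum_k\beta_kP_i^k,$$
taking $P_i$ to be the identity if $w_i=0$. Note that $\sum_iw_i=1$.

By Brouwer's theorem there is $\pi$ with $\pi_i=(1-\gamma)\pi_iP_i+\gamma\,\mathrm{Unif}(A_i)$ for all $i$. This $\pi$ is $\eta$-mixed, and
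$$\langle\pi_iP_i-\pi_i,U\rangle\le\gamma\quad\text{for every }U:A_i\to[0,1]. \tag{10}$$

The mediator takes independent imitation layers $Y^1,\dots,Y^{L-1}$ and recommends
$$X=Y^{L-1}\triangleright\dots\triangleright Y^1\triangleright Z.$$
Let $\mu=\mathcal L(X)$ and $U_i(a)=\mathbb E\,u_i(a,X_{-i})$.

**Single players.** Replacing $X_i$ by $Z_i$ changes $X$ with probability at most $\rho$. Hence
$$d(\mu,\ \pi_i\otimes\mu_{-i})\le\rho, \tag{11}$$
and so
$$g_i(\mu,P_i^0)\le\langle\pi_iP_i^0-\pi_i,U_i\rangle+2\rho. \tag{12}$$

**Coalitions.** We first remove the effect of pooling. Given $i\in S$, the set $S\setminus\{i\}$ is $p_k$-random and independent of $X$. By (11) and Lemma 7(a) applied to $X_{-i}$,
$$\mathbb E_{ik}\,d(\mu,\ \pi_S\otimes\mu_{-S})=O(\delta).$$
At this cost we may feed $\phi$ the fresh sample $\hat Z_S$ instead of $X_S$. The deviation then becomes one more independent imitation layer $Y$. Using (11) also for the payoff before the deviation,
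$$G_{ik}\le\mathbb E_{ik}\Big[\mathbf 1_{i\in B}\Big(u_i\big(Y_i,(Y\triangleright X)_{-i}\big)-U_i(\hat Z_i)\Big)\Big]+O(\delta). \tag{13}$$

Define a layer $Y^{(i)}$ on $N\setminus\{i\}$ as follows. Choose $k$ uniformly from $\{0,\dots,\kappa\}$. Draw an imitation layer at that scale, conditioned on $i\in S$ if $k\ge1$, and delete coordinate $i$. Its label $\Lambda$ is $(k,Y_i)$ if $k\ge1$ and $i\in B$, and $(k,\bot)$ otherwise. This layer has density $\rho/L$ and at most $M$ labels.

Let $\tau_i$ be the distance between the laws of $Y^{(i)}\triangleright Z_{-i}$ and $(Y^1\triangleright Z)_{-i}$. Lemma 7(b), applied at each scale, gives $\frac1n\sum_i\tau_i=O(\delta)$. By Lemma 9, the law of $(\Lambda,Y^{(i)}\triangleright X_{-i})$ is within
$$\Delta_i=O(L\delta)+L\tau_i+\sqrt{M/L}$$
of a product $\mathcal L(\Lambda)\otimes\xi_i$.

The scale is uniform under both laws. So the distances $\Delta_{ik}$ between the two conditional laws given $k$ sum to at most $(\kappa+1)\Delta_i$. At scale $0$ the layer is blank, and therefore $d(\xi_i,\mu_{-i})\le\Delta_{i0}$. Thus, at each scale $k\ge1$, the conditional law is within $\Delta_{ik}+\Delta_{i0}\le(\kappa+1)\Delta_i$ of $\mathcal L(\Lambda\mid k)\otimes\mu_{-i}$.

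At this cost we may replace the $u_i$ term in (13) by $U_i(Y_i)$. By the definition of $P_i^k$,
$$G_{ik}\le\langle\pi_iP_i^k-\pi_i,U_i\rangle+(\kappa+1)\Delta_i+O(\delta). \tag{14}$$

Substituting (12) and (14) into (9) bounds the adversary's payoff by
$$\sum_iw_i\langle\pi_iP_i-\pi_i,U_i\rangle+(\kappa+1)\sqrt{M/L}+O(\kappa L\delta).$$
Each of the three terms is at most $\gamma$, by (10), the choice of $L$, and the choice of $C_0$, respectively. ∎

## 5 Deviations of Larger Coalitions

We now show that the exponent $2/3$ cannot be improved. The deviations below ignore the recommendations, so the bound also holds for coalitions that cannot pool information.

**Theorem 10.** *Let $n$ be large and let $10(n\ln n)^{2/3}\le r\le n/\ln^2n$. There is a game $G$ with $240$ actions per player and payoffs in $[0,1]$ such that:*

*(A) every distribution $\mu$ has $\mathcal{TD}^{1/5}_r(G,\mu)\ge(1-o(1))\binom nr$;*

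*(B) every $\epsilon$-CE $\mu$ with $\epsilon\le1/(200\lceil\log_2n\rceil)$ has $\mathcal{SD}^{1/5}_r(G,\mu)\ge(1-o(1))\binom nr$.*

*The $o(1)$ terms tend to $0$ as $n\to\infty$, uniformly in $r$ and $\mu$.*

In particular, Corollary 5 fails for every $\alpha>2/3$, even for strict scores.

### 5.1 The game

Let $k=\lceil4(n/r)\ln n\rceil$, so that $k=o(r)$. A *message* is a pair $(T,c)$, where $T$ is a set of $k$ players and $c$ is one of $30$ colors. For large $n$, the number $K$ of messages satisfies $K\ge n^2$ and
$$\ln K\le5(n/r)\ln^2n\le r^2/(200n)=o(r). \tag{15}$$
A standard random coding argument gives the following.

**Lemma 11.** *For large $n$ there are codewords $w^{T,c}\in\{\pm1\}^n$, one for each message, such that:*

*(a) the codewords of distinct messages have inner product at most $n/10$;*

*(b) for every $s\in\{\pm1\}^n$, fewer than $n$ messages satisfy $|\langle s,w^{T,c}\rangle|\ge r/4$.*

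An action consists of a sign $s_j\in\{\pm1\}$, a flag (raised or lowered), a color, and a pointer (left or right).

A message $(T,c)$ is *valid* if all players in $T$ raise their flags and $\langle s,w^{T,c}\rangle\ge r/2$. A player is *correct* if exactly one message $(T,c)$ is valid, her color is $c$, and at most $n/2$ players choose $c$. Correctness does not depend on the pointers.

Fix a binary tree of depth $h=\lceil\log_2n\rceil$ whose leaves are the players. Assign its $n-1$ internal nodes to distinct players, their *operators*. For a node $v$, let $z_v=1$ if following the operators' pointers from $v$ leads to a correct player, and let $z_v=0$ otherwise.

Player $j$ *wins* if she is correct and $z_{\mathrm{root}}=0$ for both settings of her own pointer. She receives $0.9$ for winning, and a further $0.1z_v$ if she operates node $v$. The tree ensures that in equilibrium nobody wins much more than half the time.

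### 5.2 Proof of Theorem 10

**Payoffs before the deviation.** At most $n/2$ players win at any profile. So under any $\mu$ the average payoff is at most $0.55$. By Hoeffding's inequality for sampling without replacement, all but an $o(1)$ fraction of the coalitions of size $r$ have average payoff at most $0.58$.

Now let $\mu$ be as in (B). The operator of $v$ can redirect her pointer to a fixed child $v'$ and keep the rest of her action. This does not affect whether she wins, so $\mathbb Ez_{v'}\le\mathbb Ez_v+10\epsilon$.

Put $y=\mathbb Ez_{\mathrm{root}}$. Every player is then correct with probability at most $y+10\epsilon h\le y+0.05$. She wins with probability at most $\min(y+0.05,\,1-y)\le0.525$. Hence every player's payoff is below $0.58$.

It remains to show that, under any $\mu$, almost every coalition can give each of its members more than $0.8$.

**The deviation.** The coalition $S$ draws a uniform $k$-subset $T\subseteq S$ and a uniform color $c$. Let $w=w^{T,c}$. Each member $j$ plays sign $w_j$ and color $c$, points left, and raises her flag exactly when $j\in T$.

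Fix a recommended profile, with signs $s$. Call a message *listed* if $|\langle s,w'\rangle|\ge r/4$, where $w'$ is its codeword. Let $j^*$ be the leaf reached from the root by the recommended pointers. For a uniformly random $S$ of size $r$, each of the following holds with probability $1-o(1)$.

1. *Every coordinatewise product $x$ of two codewords, or of $s$ and a codeword, satisfies $|\sum_{j\in S}x_j-\frac rn\sum_jx_j|\le r/20$.* By Hoeffding's inequality this fails with probability at most $2(K^2+K)e^{-r/800}$, which is $o(1)$ by (15).
2. *The message $(T,c)$ is not listed.* It is a uniform message, so this fails with probability at most $n/K$.
3. *For every listed message $(T',c')$, the set $T'$ meets $S\setminus T$.* The set $S\setminus T$ is uniform of size $r-k\ge r/2$. So this fails with probability at most $ne^{-kr/(2n)}\le1/n$.
4. *$S$ contains neither $j^*$ nor an operator on the path to $j^*$.* This fails with probability at most $(h+1)r/n$.

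Assume all four. By (3) in this list, every listed message has a lowered flag and is invalid. Let $s'$ be the signs after the deviation. By the first item, for every codeword $w'$,
$$\Big|\langle s',w'\rangle-\big(1-\tfrac rn\big)\langle s,w'\rangle-\tfrac rn\langle w,w'\rangle\Big|\le\frac r{10}.$$
The message $(T,c)$ is unlisted, so $\langle s',w\rangle\ge r-r/4-r/10>r/2$. Every other unlisted message has $\langle s',w'\rangle\le r/4+r/10+r/10<r/2$. Thus $(T,c)$ is the only valid message.

Call a color *bad* if it is recommended to $j^*$ or to more than $n/3$ players. There are at most three bad colors, so for each $S$ the color $c$ is bad with probability at most $0.1$.

If $c$ is not bad, at most $n/3+r\le n/2$ players choose it, and every member is correct. By the fourth item, the pointers still lead to $j^*$ however the members set their own, and $j^*$ is not correct. So every member wins.

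Finally, average over the recommended profile. By Markov's inequality, for all but an $o(1)$ fraction of the coalitions, the four items hold with probability at least $0.99$. Each member of such a coalition receives at least $0.9\cdot0.89>0.8$. This proves (A) and (B). ∎

## 6 Discussion and future work

With a tolerance, stability scores support a general existence theorem. In games with a fixed number of actions, independent play can protect against almost all coalitions up to size about $n^{1/2}$, and private recommendations extend this to about $n^{2/3}$.

**Strict deviations at constant tolerance.** With side payments, the exponent $2/3$ is optimal already for constant $\epsilon$. Without them, our lower bound needs equilibria of accuracy $O(1/\log n)$, because errors accumulate along the tree. We do not know whether strict scores can be kept low for larger coalitions when $\epsilon$ and $m$ are both constant.

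**Sharper bounds.** Theorems 4 and 10 differ by a polylogarithmic factor. Section 3.1 shows that some dependence on $m$ is necessary, and we have not tried to optimize it.

**Computation.** The proof uses an exponentially large zero-sum game and a fixed point. It is open whether a mediator with oracle access to the payoffs can sample such an equilibrium in polynomial time.

## References

[1] N. Al-Najjar and R. Smorodinsky. Pivotal players and the characterization of influence. *Journal of Economic Theory* 92, 2000.

[2] R. Aumann. Acceptable points in general cooperative $n$-person games. In *Contributions to the Theory of Games IV*, 1959.

[3] R. Aumann. Subjectivity and correlation in randomized strategies. *Journal of Mathematical Economics* 1, 1974.

[4] I. Csiszár and P. Narayan. The capacity of the arbitrarily varying channel revisited: positivity, constraints. *IEEE Transactions on Information Theory* 34, 1988.

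[5] M. Feldman, R. Meir and M. Tennenholtz. Stability scores: measuring coalitional stability. arXiv:1105.5983, 2011.

[6] S. Fioravanti, M. Flammini, B. Kodric and G. Varricchio. $\varepsilon$-fractional core stability in hedonic games. arXiv:2311.11101, 2023.

[7] R. Gradwohl and O. Reingold. Fault tolerance in large games. *Games and Economic Behavior* 86, 2014.

[8] S. Hart and D. Schmeidler. Existence of correlated equilibria. *Mathematics of Operations Research* 14, 1989.

[9] E. Kalai. Large robust games. *Econometrica* 72, 2004.

[10] M. Liu, G. Farina and A. Ozdaglar. Computing equilibrium beyond unilateral deviation. arXiv:2604.28186, 2026.

[11] D. Monderer and M. Tennenholtz. Strong mediated equilibrium. *Artificial Intelligence* 173, 2009.

[12] D. Moreno and J. Wooders. Coalition-proof equilibrium. *Games and Economic Behavior* 17, 1996.

[13] E. Mossel, J. Niles-Weed, N. Sun and I. Zadik. A second moment proof of the spread lemma. arXiv preprint, 2022.

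## Appendix A: Proofs of Sections 2 and 3

**Proof of Lemma 1.** Given $\omega$, the density of $X$ is $\prod_j\nu_j^\omega(x_j)$. Each factor has mean $1$ under $\pi_j$, is at most $1/\eta$, and equals $1$ if $j\notin S$. For independent copies $\omega_1,\dots,\omega_t$,
$$\mathbb E_\pi\nu^t=\mathbb E\prod_j\mathbb E_{\pi_j}\big[\nu_j^{\omega_1}\cdots\nu_j^{\omega_t}\big]\le\mathbb E\prod_j\eta^{-(c_j-1)^+}.$$
For $t=2$ the right side is $\sum_T(\eta^{-1}-1)^{|T|}\Pr(T\subseteq S)^2\le(1+p^2/\eta)^n$. Taking logarithms bounds the relative entropy. ∎

**Proof of Proposition 2.** Take a Nash equilibrium of the game in which each action is independently replaced by a uniform one with probability $\epsilon^2/2$. Let $\pi$ be the resulting distribution of play. It is an $(\epsilon^2/2)$-NE of $G$, and it is $\eta$-mixed with $\eta=\epsilon^2/(2m)$.

For $X\sim\pi$, $i\in S$ and $a\in A_i$, let
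$$J_i(S,a)=\max_{y\in A_{S\setminus\{i\}}}\mathbb E\,u_i(a,y,X_{-S})-\mathbb E\,u_i(a,X_{-i})\ \ge0.$$
Since $X_S$ is independent of $X_{-S}$, every plan satisfies $g_i\le\epsilon^2/2+\sum_aJ_i(S,a)$.

Fix $i$ and $a$. Draw $S$ uniformly among the $r$-sets containing $i$, and let $y$ be the maximizer. Then $(y,X_{-S})$ is a perturbation of $\pi_{-i}$ on $S\setminus\{i\}$, and Lemma 1 applies with $p=r/n$. By Pinsker's inequality, $\mathbb EJ_i(S,a)\le r/\sqrt{2\eta n}$. Hence, in the stated range of $r$,
$$\Gamma_r(\pi)\le r\Big(\frac{\epsilon^2}2+\frac{rm^{3/2}}{\epsilon\sqrt n}\Big)\le\epsilon^2r.$$
Now apply (1). ∎

**Proof of Proposition 3.** The actions are $\pm1$. Let $\sigma_i=\sum_{j\ne i}a_j$ and
$$u_i=\tfrac14\mathbf 1[a_i\sigma_i<0]+\tfrac34\mathbf 1[|\sigma_i|\ge8\sqrt n].$$
For a product distribution put $\bar\sigma=\sum_j\mathbb Ea_j$. By Chebyshev's inequality, $|\sigma_i-\bar\sigma|<4\sqrt n$ with probability at least $8/9$, for every $i$.

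Suppose $\bar\sigma\ge4\sqrt n$. Some player chooses $+1$ with probability above $1/2$. By switching to $-1$ she gains more than $\frac12\cdot\frac14\cdot\frac79>\frac1{11}$. The case $\bar\sigma\le-4\sqrt n$ is symmetric. So every $\frac1{11}$-NE has $|\bar\sigma|<4\sqrt n$, and every payoff in it is at most $\frac14+\frac34\cdot\frac19=\frac13$.

A coalition of size $r$ can play all $+1$ or all $-1$. The two resulting values of $\bar\sigma$ differ by $2r$, so one of them has absolute value at least $r\ge12\sqrt n$. That choice gives every member at least $\frac34\cdot\frac89=\frac23$. ∎

## Appendix B: Proofs of Section 4

**Proof of Lemma 6.** Let $\pi$ be the base distribution and $\nu$ the density of $X$. Let $\nu_T$ be the density of $X$ conditioned on $T\subseteq S$. Under this conditioning $X$ is still a perturbation, and $S\setminus T$ is a $p$-random subset of the remaining indices.

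For $c\sim\mathrm{Bin}(\ell,p)$, the assumption $\ell p\le\eta$ gives
$$\mathbb E\,\eta^{-(c-1)^+}\le1+\sum_{t\ge2}\frac{(\ell p)^t}{t!}\eta^{1-t}\le1+\frac{\ell^2p^2}\eta.$$
By Lemma 1, $\mathbb E_\pi\nu_T^\ell\le\eta^{-\ell|T|}\exp(\ell^2p^2n/\eta)$.

Let $\Phi=\max_T(\eta/e)^{|T|}\nu_T$. Bounding the maximum by a sum,
$$(\mathbb E_\pi\Phi)^\ell\le\mathbb E_\pi\Phi^\ell\le(1+e^{-\ell})^n\exp(\ell^2p^2n/\eta)\le\exp(1+\ell^2p^2n/\eta).$$

When $(X,\Lambda)=(x,\lambda)$, define
$$\Theta=\frac{\Phi(x)}{\nu(x)\Pr(\Lambda=\lambda\mid X=x)}.$$
By Jensen's inequality,
$$\mathbb E\ln\Theta\le\ln\mathbb E_\pi\Phi+\mathrm{Ent}(\Lambda)\le1+\ell p^2n/\eta+\mathrm{Ent}(\Lambda).$$
By Bayes' rule, $\Pr(T\subseteq S\mid X)=p^{|T|}\nu_T(X)/\nu(X)$. Hence, simultaneously for all $T$,
$$\Pr(T\subseteq S\mid X,\Lambda)\le(ep/\eta)^{|T|}\,\Theta.$$

First take $\mathcal G_j=(X,\Lambda)$ for all $j$, and let $J=\{j:q_j>4p/\eta\}$. Using Jensen's inequality and $e<4\ln2$,
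$$2^{\sum_{j\in J}q_j}\le\mathbb E\big[2^{|S\cap J|}\mid X,\Lambda\big]=\sum_{T\subseteq J}\Pr(T\subseteq S\mid X,\Lambda)\le\Theta\cdot2^{4p|J|/\eta}.$$
So $\sum_j(q_j-4p/\eta)^+\le\log_2\Theta$, which gives the first bound. For coarser $\mathcal G_j$ it follows by convexity.

The second bound follows from $q_j^2\le(4p/\eta)q_j+(q_j-4p/\eta)^+$ and $\mathbb Eq_j=p$. ∎

**Proof of Lemma 7.** (a) Let $q_j=\Pr(j\in S\mid X_{-j})$. The law of $X_j$ given $X_{-j}$ has the form $(1-q_j)\pi_j+q_j\lambda$. By (2), (3) and Lemma 6,
$$\mathbb E_I\,\mathrm{KL}\big(\mathcal L(X)\,\|\,\pi_I\otimes\mathcal L(X_{-I})\big)\le\frac\theta\eta\sum_j\mathbb Eq_j^2=O(\theta H/\eta).$$
Apply Pinsker's and Jensen's inequalities.

(b) Fix a set $I$. For $i\in I$, let $d_{iI}=d(\mathcal L(X_{-I}\mid i\in S),\mathcal L(X_{-I}))$.

Given $S\cap I$, the profile $X_{-I}$ is a perturbation of $\pi_{-I}$ on a $p$-random set. By Lemma 1, the mutual information between $S\cap I$ and $X_{-I}$ is at most $p^2n/\eta$. The indicators $\mathbf 1_{i\in S}$, $i\in I$, are independent, so their mutual informations with $X_{-I}$ sum to at most this amount. The $i$th of these is at least
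$$p\,\mathrm{KL}\big(\mathcal L(X_{-I}\mid i\in S)\,\|\,\mathcal L(X_{-I})\big)\ge2p\,d_{iI}^2.$$
Hence $\sum_{i\in I}d_{iI}^2\le pn/(2\eta)$. For a $\theta$-random $I$, the Cauchy–Schwarz inequality gives
$$\frac1n\sum_i\mathbb E[d_{iI}\mid i\in I]\le\sqrt{\rho/(\theta\eta)}.$$

Both $\mathcal L(X_{-i})$ and $\mathcal L(X_{-i}\mid i\in S)$ are laws of perturbations of $\pi_{-i}$ on a $p$-random set. By part (a), resampling the coordinates in $I\setminus\{i\}$ from $\pi$ moves each of them by $O(\sqrt{\theta H/\eta})$, on average over $I\ni i$. After resampling, the two laws are at distance $d_{iI}$.

The average distance in the statement is therefore $O\big(\sqrt{\rho/(\theta\eta)}+\sqrt{\theta H/\eta}\big)$. For $\theta=\sqrt{\rho/H}$, both terms equal $\delta$. ∎

## Appendix C: Proofs of Section 5

**Proof of Lemma 11.** Choose the codewords independently and uniformly. By Hoeffding's inequality, (a) fails with probability at most $K^2e^{-n/200}$, which is $o(1)$ by (15).

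For a fixed $s$, a codeword $w$ satisfies $|\langle s,w\rangle|\ge r/4$ with probability at most $2e^{-r^2/(32n)}$. The probability that $n$ of the codewords do so is at most $(2Ke^{-r^2/(32n)})^n$. By (15), this is at most $4^{-n}$ for large $n$. A union bound over $s$ shows that (b) fails with probability at most $2^{-n}$. ∎
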